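\documentclass[prd, onecolumn, nofootinbib]{revtex4-2}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{D_\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\draw}{\mathrm{draw}}

\begin{document}

\title{Finite-Catalog Precision Guarantees for Monte Carlo Hierarchical Inference\\ with Arbitrary Population Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Population inference from a catalog of $N$ events relies on Monte Carlo sums over single-event posterior samples and simulated signals (injections).
Essick and Farr argued that $\mathcal{O}(N)$ injections suffice when the population model is smooth and its posterior is narrow, and that $\mathcal{O}(N^2)$ suffice in general.
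We prove a linear law that needs no smoothness, identifiability, finite dimension, or large-catalog limit.
Suppose the injections are at least $K$ times as dense as every population in the prior, and found injections are analyzed like real events.
Then an explicit estimator loses no more information than discarding a fraction $2/(K+2)$ of the observing time would, plus a term of order $N/m$ for $m$ posterior samples per analysis.
With exact single-event evidences, the smallest fractional loss of information that can be guaranteed is exactly $1/(K+1)$.
For well-resolved populations with weights bounded away from zero, we also remove the term $N/m$, so that a constant number of posterior samples suffices.
Finally, we show that the injected data are needed: every method that uses only injected parameters and detection flags can require of order $N^2$ injections.
\end{abstract}

\maketitle

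\section{Introduction}

Catalogs of noisy, imperfectly selected events, such as Gravitational-Wave (GW) detections, are turned into statements about populations by hierarchical Bayesian inference~\cite{Mandel2019}.
The likelihood contains one integral for each of the $N$ events and one for the sensitivity of the survey.
In practice the former are replaced by sums over $m$ posterior samples, and the latter by a sum over $M$ simulated signals (injections).
We ask how large $m$ and $M$ must be.

Building on Ref.~\cite{Farr2019}, Essick and Farr~\cite{Essick2022} gave two answers for the usual point estimate of the likelihood.
In general, $m\sim N$ and $M\sim N^2$ control its variance.
If the model is smooth and the posterior covariance shrinks like $1/N$, a local expansion of the variance suggests that constant $m$ and $M\sim N$ are enough.
They left the effect of sharp or narrow population features open.
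Ref.~\cite{Talbot2023} then found that the variance from the injections grows like $N^{1.6}$ and $N^{1.9}$ in two realistic models.
Ref.~\cite{Heinzel2025} proposed the expected Kullback-Leibler divergence as the measure of error, estimated it to leading order, and reported that flexible models tend to need the stricter requirement.
Other work fits emulators to the injections~\cite{Gassert2026, DeSanti2026}.
A variance calculation also leaves out the $\mathcal{O}(1/m)$ bias of each log-evidence.
This bias accumulates over events, so that the point estimate generally needs $m\gg\sqrt N$ even in regular models~\cite{Lee1995}.

In short, we find that a fixed number of injections per event costs at most a fixed fraction of the observing time, for any population model that the injections cover and any catalog size.
The estimator must be changed to obtain this, and posterior samples must be drawn for the found injections.
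We determine the optimal constant for the fraction of information lost.
Under two further conditions, we obtain a guarantee with constant $m$ and $M\sim N$ that includes the bias.

Several ingredients are borrowed.
Our estimators are modeled on those that contrast real with simulated data through a proper scoring rule~\cite{Gutmann2011}.
The logistic member of that family is noise-contrastive estimation~\cite{Gutmann2012}, or logistic regression with dummy points~\cite{Baddeley2014}.
Its asymptotic efficiency in regular parametric models is understood~\cite{Waagepetersen2008, RiouDurand2018}.
It was used as a likelihood in Ref.~\cite{Rajala2014}, and Ref.~\cite{Sonobe2026} gives asymptotic theory for the resulting posterior in finite dimensions.
We do not know of earlier finite-sample bounds of the kind given here.
Our estimator for constant $m$ combines unbiased estimates of the terms of a Taylor series~\cite{Chopin2024}, polynomial scoring rules~\cite{Frongillo2022}, and the principle of indirect inference that a bias can be canceled by reproducing it in simulations~\cite{Gourieroux1993}.
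The proofs adapt the interpolation method from spin glasses~\cite{Guerra2002, Franz2003}, and resemble the tensorization of comparisons between channels~\cite{Polyanskiy2017}.

Sec.~\ref{sec:formalism} sets up the problem.
Sec.~\ref{sec:general} contains the main result and the optimal constant.
Sec.~\ref{sec:resolved} treats populations that the measurements resolve well, and Sec.~\ref{sec:toy} uses a toy model to show what is impossible for those they do not.
Sec.~\ref{sec:discussion} collects the consequences and limitations.
All proofs are in the appendices.

\section{Formalism}
\label{sec:formalism}

Signals form a Poisson process with rate density $\mathcal{R}\,p(\theta|\Lambda)$.
We count the rate $\mathcal{R}$ among the population parameters $\Lambda$, which have a proper prior $\pi$.
All spaces are standard Borel and all functions jointly measurable; in particular, $\Lambda$ may be infinite dimensional.
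A signal produces data $D\sim p(D|\theta)$ and is detected with probability $s(D)\in[0,1]$.
Estimators may use $\pi$, $p(\theta|\Lambda)$, and $p(D|\theta)$, but not $s$.

A Poisson number of injections, with mean $M$, is drawn from $p(\theta|\draw)$ independently of the catalog.
They produce data and are detected in the same way as signals.
Our standing assumption is that the injections cover the prior $K$ times over, for some $K>0$:
\begin{equation}\label{eq:cover}
    w_\Lambda(\theta)\equiv\frac{\mathcal{R}\,p(\theta|\Lambda)}{M\,p(\theta|\draw)}\le u\equiv\frac1K\qquad\text{for all }\theta,\Lambda .
\end{equation}
We use the draw distribution as the reference prior.
Posterior samples are therefore independent draws from $p(\theta|D,\draw)$, and $\E_\mathrm{MC}$ denotes the average over them at fixed $D$.
Define
\begin{equation}
    \sigma(dD)\equiv M s(D)\,p(D|\draw)\,dD,
    \qquad
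    a_\Lambda(D)\equiv\E_\mathrm{MC}[w_\Lambda(\theta)]=\frac{\mathcal{R}\,p(D|\Lambda)}{M\,p(D|\draw)}\in[0,u].
\end{equation}
Thus $a_\Lambda$ is a rescaled single-event evidence.
The data $\{D'_k\}$ of the found injections form a Poisson process with intensity $\sigma$, and the catalog $\{D_i\}$ forms one with intensity $a_\Lambda\sigma$.
The exact posterior is
\begin{equation}\label{eq:exact}
    p(d\Lambda|\{D_i\})\propto\pi(d\Lambda)\,e^{-\int a_\Lambda d\sigma}\prod_i a_\Lambda(D_i).
\end{equation}
The point estimate replaces $\int a_\Lambda d\sigma$ by $\sum_k w_\Lambda(\theta_k)$, a sum over the true parameters of the found injections.

Write $|\sigma|$ for the expected number of found injections, $\bar N=\E\int a_\Lambda d\sigma$ for the expected size of the catalog, and $N_\mathrm{max}=|\sigma|/K\ge\bar N$.
If the observing time grows at fixed $K$, then $M$, $\bar N$, and $N_\mathrm{max}$ grow in proportion.
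A constant $K$ is therefore the scaling $M\sim N$.

\subsection{Information Lost to Monte Carlo Uncertainty}

Let $q$ be an estimate of the posterior.
As in Ref.~\cite{Heinzel2025}, we measure its error by
\begin{equation}
    L\equiv\E\,\KL\big(p(\cdot|\{D_i\})\,\|\,q\big).
\end{equation}
Our average is over the true population $\Lambda_*\sim\pi$, the catalog, and all Monte Carlo draws.
It includes bias, variance, and spurious peaks anywhere in the prior.
By Pinsker's inequality, the expected total variation distance between the two posteriors is at most $\sqrt{L/2}$.
Marginalizing over the rate can only decrease $L$.

Let $I(t)$ be the mutual information between $\Lambda_*$ and a catalog with intensity $t\,a_{\Lambda_*}\sigma$.
This is what an exact analysis learns from a fraction $t$ of the observing time.
We have $I(0)=0$, and comparison with a process of intensity $tu\sigma$ gives $I(t)\le tN_\mathrm{max}$.
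The function $I$ is nondecreasing.
It is also concave, because disjoint stretches of data are independent given $\Lambda_*$.
Since the Monte Carlo draws are independent of $\Lambda_*$ given the catalog,
\begin{equation}\label{eq:score}
    L=I(1)-\E\ln\frac{dq}{d\pi}(\Lambda_*).
\end{equation}

A bound $L\le I(1)-I(\alpha)$ therefore has a simple meaning: $q$ gives the truth at least as much expected log-probability as an exact analysis of a fraction $\alpha$ of the observing time.
Concavity converts such a bound into a relative or an absolute error,
\begin{equation}\label{eq:convert}
    I(1)-I(\alpha)\le(1-\alpha)I(1)\quad(0\le\alpha\le1),
    \qquad
    I(1)-I(\alpha)\le(1-\alpha)\,d_\mathrm{eff}\quad(\tfrac12\le\alpha\le1),
\end{equation}
where
\begin{equation}
    d_\mathrm{eff}\equiv\frac{2}{\ln2}\big[I(1)-I(\tfrac12)\big].
\end{equation}
In the regime of Gaussian posteriors, a model with $d$ parameters has $I(t)=\frac d2\ln(t\bar N)+\mathrm{const}+o(1)$ (see Ref.~\cite{Clarke1994} for independent observations).
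Whenever this expansion holds, $d_\mathrm{eff}\to d$.
None of our theorems assumes it.

\section{Precision Requirements for Arbitrary Populations}
\label{sec:general}

The catalog constrains $a_\Lambda(D)$, but the point estimate sums $w_\Lambda(\theta)$.
Two populations can predict nearly the same data and still have very different weights.
In that case the Monte Carlo errors at the two populations do not cancel, however well both fit the catalog.
We therefore evaluate the injections in terms of their data as well.

Draw $m$ posterior samples for each event and $m'$ for each found injection, and set
\begin{equation}\label{eq:sums}
    \hat a_i=\frac{1}{m+1}\Big(u+\sum_{j=1}^m w_\Lambda(\theta_{ij})\Big),
    \qquad
    \tilde a_k=\frac1{m'}\sum_{j=1}^{m'}w_\Lambda(\theta'_{kj}).
\end{equation}
The extra term in $\hat a_i$ is Laplace's rule of succession, which keeps the sum positive when the population has hard cutoffs.
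The injected parameter is itself a posterior sample for $D'_k$ and may be counted among the $m'$.
Our estimator is
\begin{equation}\label{eq:main estimator}
    q(d\Lambda)\propto\pi(d\Lambda)\prod_i\left(\frac{\hat a_i}{1-\beta\hat a_i}\right)^{\beta}\prod_k\big(1-\beta\tilde a_k\big),
    \qquad\beta=\frac{K}{K+2}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume only Eq.~\ref{eq:cover}.
For every $s$ and all $m,m'\ge1$, the estimator in Eq.~\ref{eq:main estimator} satisfies
\begin{equation}\label{eq:main bound}
    L\le I(1)-I\!\left(\frac{K}{K+2}\right)+\frac{N_\mathrm{max}}{m+1}+\frac{\bar N}{2Km'} .
\end{equation}
If the exact $a_\Lambda$ replaces both sums in Eq.~\ref{eq:sums}, the last two terms are absent.
If $w_\Lambda\ge u/\rho$ everywhere, the bound holds for the same estimator with $I(K/(K+2-\rho^{-1}))$ in place of $I(K/(K+2))$.
\end{theorem}

The factors in Eq.~\ref{eq:main estimator} have two properties.
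With exact evidences, their expected logarithm is largest at the true population.
Each factor is also concave in the evidence, and $K/(K+2)$ is the largest $\beta$ for which this holds on $[0,u]$.
Appendix~\ref{sec:interpolation} shows how such factors can replace the exact likelihood one infinitesimal stretch of observing time after another.
The comparison works whatever the current posterior may be, so no expansion about a peak is needed.

For $K\ge2$, the difference of informations in Eq.~\ref{eq:main bound} is at most $2d_\mathrm{eff}/(K+2)$.
Any fixed tolerance on $L$ is therefore met with
\begin{equation}\label{eq:scaling}
    M\sim N\max(1,d_\mathrm{eff}),\qquad m\sim N,\qquad m'\sim N/K ,
\end{equation}
in place of the general requirement $M\sim N^2$, $m\sim N$ of Ref.~\cite{Essick2022}.
The total number of posterior samples is still of order $N^2$; the saving is in the number of signals that must pass through the search.
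Because $d_\mathrm{eff}\le N_\mathrm{max}/\ln2$, the quadratic requirement is the special case $K\sim N$, $m'=1$.

\subsection{The Optimal Constant}

With exact evidences, we can determine the best possible guarantee on $L/I(1)$.
It is attained by the logistic posterior of Refs.~\cite{Rajala2014, Sonobe2026},
\begin{equation}\label{eq:logistic}
    q(d\Lambda)\propto\pi(d\Lambda)\prod_i\frac{a_\Lambda(D_i)}{1+a_\Lambda(D_i)}\prod_k\frac1{1+a_\Lambda(D'_k)} .
\end{equation}

\begin{theorem}\label{thm:sharp}
(a) Under Eq.~\ref{eq:cover}, the estimator in Eq.~\ref{eq:logistic} satisfies $L\le I(1)/(K+1)$.

(b) For every $K>0$ and $0<\delta<1$, there are a model with $u/(1+\delta)\le w_\Lambda\le u$ and a finite set of functions $s$ with the following property.
Every estimator based on the catalog and the complete record of found and missed injections has
\begin{equation}
    L\ge(1-\delta)\frac{I(1)}{K+1}>0
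\end{equation}
for at least one $s$ in the set.
\end{theorem}

By Eq.~\ref{eq:convert}, no estimator can guarantee $L\le I(1)-I(\alpha)$ with $\alpha>K/(K+1)$.
Theorem~\ref{thm:main} thus uses at most twice the necessary number of injections, and its constant becomes optimal as $\rho\to1$.
In the model of part (b), $\theta$ takes a single value and the error comes entirely from the randomness of detection.
Adaptive or low-discrepancy placement of the injected parameters therefore cannot improve the worst case.

\section{Precision Requirements for Well-Resolved Populations}
\label{sec:resolved}

Fewer posterior samples are needed if populations that predict similar data also have similar weights.
We say that a model is \emph{resolved} with constant $\Gamma\ge1$ if
\begin{equation}\label{eq:gamma}
    \int\E_\mathrm{MC}\big[(w_\Lambda-w_{\Lambda'})^2\big]\,d\sigma\le\Gamma\int(a_\Lambda-a_{\Lambda'})^2\,d\sigma
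    \qquad\text{for all }\Lambda,\Lambda'.
\end{equation}
Perfect measurements have $\Gamma=1$, and $\Gamma$ does not change when $M$ or the observing time is rescaled.
Regular parametric models are resolved.
Indeed, suppose $\Lambda$ ranges over a compact convex subset of $\mathbb{R}^d$, the map $\Lambda\mapsto w_\Lambda$ is continuously differentiable in mean square, and $\Lambda\mapsto a_\Lambda\in L^2(\sigma)$ is injective with injective derivative.
Then both integrals are comparable to $|\Lambda-\Lambda'|^2$.
The estimators below need only a valid upper bound on $\Gamma$.

\subsection{A Constant Number of Single-Event Posterior Samples}

To avoid the bias of the log-evidence, we replace the logarithm by a polynomial that $m$ samples estimate without bias.
We then change the selection term so that the truncation is exactly compensated.

Let $x_j=1-Kw_\Lambda(\theta_j)$.
For an event with $m$ samples, let $U_\ell$ be the average of $x_{j_1}\cdots x_{j_\ell}$ over all subsets of $\ell$ distinct samples.
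The recursion for elementary symmetric polynomials gives all $U_\ell$ in $\mathcal{O}(m^2)$ operations.
For a found injection, use $m+1$ samples.
Define, for events and injections respectively,
\begin{equation}
    \hat F=-\sum_{\ell=1}^m\frac{U_\ell}{\ell},
    \qquad
    \hat G=\frac1{m+1}\Big[\sum_{j=0}^m(1-x_j)+\prod_{j=0}^m x_j\Big].
\end{equation}
The product in $\hat G$ is the compensating term.

\begin{theorem}\label{thm:constant}
Assume $u/\rho\le w_\Lambda\le u$ and Eq.~\ref{eq:gamma}, and suppose that
\begin{equation}
    \epsilon\equiv\frac{8\rho^5\Gamma}{m}+\frac{16\rho}{K}\le\frac12 .
\end{equation}
Then the estimator
\begin{equation}\label{eq:polynomial}
    q(d\Lambda)\propto\pi(d\Lambda)\exp\Big[(1-\epsilon)\Big(\sum_i\hat F_i-\frac1K\sum_k\hat G_k\Big)\Big]
\end{equation}
satisfies $L\le I(1)-I(1-2\epsilon)$.
\end{theorem}

Neither $N$ nor the dimension of $\Lambda$ appears in $\epsilon$.
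When $d_\mathrm{eff}$ is bounded, any tolerance on $L$ is met at every catalog size with constant $m$ and $M\sim N$.
Both scalings proposed in Ref.~\cite{Essick2022} can therefore be attained for these models, with the bias included.

\subsection{Tempered Point Estimates}

If the single-event evidences are exact, a resolved model needs no posterior samples for the injections and no lower bound on the weights.
It is enough to raise the point estimate to a power slightly below one.

\begin{theorem}\label{thm:tempered}
Assume Eqs.~\ref{eq:cover} and~\ref{eq:gamma} with $K\ge16\Gamma$, and let $\beta=1-8\Gamma/K$.
Then the estimator
\begin{equation}
    q(d\Lambda)\propto\pi(d\Lambda)\Big[e^{-\sum_k w_\Lambda(\theta_k)}\prod_i a_\Lambda(D_i)\Big]^\beta
\end{equation}
satisfies $L\le I(1)-I(1-15\Gamma/K)$.
\end{theorem}

Here the required number of injections carries a factor $\Gamma$, which is absent from Theorem~\ref{thm:main}.
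We next show that no other use of the same inputs removes this factor.

\section{Wrapped-Gaussian Toy Model}
\label{sec:toy}

Let $\theta$ be an angle with a uniform draw distribution.
The data are $\theta$ plus Gaussian noise of variance $\sigma_\mathrm{obs}^2$, modulo $2\pi$.
For a positive integer $\kappa$, put $\gamma=e^{-\kappa^2\sigma_\mathrm{obs}^2/2}$ and $n=200/\gamma^2$.
Consider two equally probable populations, $\Lambda=\pm1$, and two possible searches, $\tau=\pm1$:
\begin{equation}\label{eq:toy}
    \mathcal{R}\,p(\theta|\Lambda)=\frac n{2\pi}\Big(1+\frac\Lambda2\cos\kappa\theta\Big),
    \qquad
    s_\tau(D)=\frac12\Big(1+\frac{\tau\gamma}{2}\cos\kappa D\Big).
\end{equation}
The noise damps the population feature by the factor $\gamma$.
This model has $\bar N=n/2$, $K=M/(3\bar N)$, $\rho=3$, and $\Gamma=\gamma^{-2}=\bar N/100$.
Letting $\kappa$ grow describes an analyst who looks for finer features as the catalog becomes able to reveal them, a possibility raised in Ref.~\cite{Essick2022}.

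\begin{theorem}\label{thm:toy}
(a) Let $\sigma_\mathrm{obs}=1$ and $\kappa\to\infty$.
Suppose an estimator sees the full catalog and chooses the parameters of $M$ injections (or a Poisson number with mean $M$) in any adaptive way, but learns only which are found.
If $M=o(\bar N^2)$, then $\liminf\max_\tau L\ge1/5$.

(b) Let $\kappa=1$ and $\sigma_\mathrm{obs}\to\infty$, and replace $s_\tau$ by the known function $s=1/2$.
Suppose an estimator sees each event only through $m$ posterior samples.
If $m=o(\bar N)$, then $\liminf L\ge1/5$.
\end{theorem}

Part (a) covers the point estimate, its marginalized or bias-corrected versions, and any emulator trained on the same injection table.
All of them need $M$ of order $\Gamma\bar N\sim\bar N^2$.
In the same model $I(1)\le\ln2$, so Theorem~\ref{thm:main} reaches any tolerance with $M\sim\bar N$.
Part (b) shows that the scaling $m\sim N$ in Eq.~\ref{eq:scaling} cannot be improved without further assumptions.

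\section{Discussion}
\label{sec:discussion}

We have bounded the error of the whole Monte Carlo posterior at finite catalog size.
The requirements are as follows.
\begin{itemize}
    \item For any population model covered $K$ times over, the finite number of injections costs at most a fraction $2/(K+2)$ of the observing time. The optimal guarantee for the fraction of information lost is $1/(K+1)$.
    \item Of order $N$ posterior samples per event always suffice and are sometimes necessary. A constant number suffices for resolved models with weights bounded above and below.
    \item If only parameters and detection flags are recorded, the number of injections needed can be larger by a factor of order $\Gamma$, which can be of order $N$.
\end{itemize}
We therefore suggest that injection campaigns keep the data of found injections, or posterior samples derived from them.
Whether analyzing those data is cheaper than running more injections depends on the relative cost of parameter estimation and of the search.

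The results have several limitations.
They are averages over the prior, and they assume a correct noise model and independent posterior samples.
Eq.~\ref{eq:cover} requires a bounded rate and a draw distribution that dominates the prior.
A tall population feature therefore still increases $M$, although a sharp edge does not.
Theorem~\ref{thm:constant} excludes weights that approach zero, and we have not optimized its constants or tested the estimators numerically.
Finally, we do not know whether some estimator satisfies $L\le I(1)-I(K/(K+1))$ for every model, which would close the remaining factor of two in Theorem~\ref{thm:main}.

\appendix

\section{Interpolation between Exact and Estimated Posteriors}
\label{sec:interpolation}

For $a,y\ge0$, define
\begin{equation}
    \phi(a,y)=a\ln\frac ay-a+y=\int_y^a\frac{a-v}{v}\,dv ,
\end{equation}
with $\phi(0,y)=y$ and $\phi(a,0)=\infty$ for $a>0$.
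The divergence between Poisson processes with intensities $a\sigma$ and $y\sigma$ is $\int\phi(a,y)\,d\sigma$.
Whether $y<a$ or $y>a$,
\begin{equation}\label{eq:weight}
    \int_y^a\omega(v)\,\frac{a-v}{v}\,dv\ge\alpha\,\phi(a,y)
    \qquad\text{if $\omega\ge\alpha>0$ between $y$ and $a$.}
\end{equation}

Each of our estimators has the form
\begin{equation}\label{eq:product}
    q(d\Lambda)\propto\pi(d\Lambda)\prod_i f_\Lambda(D_i,\xi_i)\prod_k g_\Lambda(D'_k,\xi'_k),
\end{equation}
where $\xi$ denotes the samples attached to a data point.
We compare it with the exact posterior for auxiliary intensities $b_\Lambda(D)$, which will usually equal $a_\Lambda(D)$.
We assume that there are constants $0<c\le1\le C$ with
\begin{equation}\label{eq:admissible}
    c\,a_\Lambda\le f_\Lambda\le C,\qquad c\,a_\Lambda\le b_\Lambda\le C,\qquad c\le g_\Lambda\le C .
\end{equation}
This holds for every choice made in Appendix~\ref{sec:upper}, and the constants serve only to ensure integrability.

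A subscript $*$ means evaluation at $\Lambda_*$.
For a probability measure $Q$ on populations, $\av{\cdot}$ and $\Var_Q$ denote the mean and variance over $\Lambda\sim Q$.
Set
\begin{equation}\label{eq:A}
    A(\Lambda_*,Q)=\int\left(a_*\,\E_\mathrm{MC}\ln\frac{f_*}{\av f}+\E_\mathrm{MC}\ln\frac{g_*}{\av g}\right)d\sigma ,
\end{equation}
where the first term is zero wherever $a_*=0$.

Given $\Lambda_*$ and $t,t'\in[0,1]$, let $X$, $Y$, and $Z$ be independent Poisson processes with intensities $t\,a_*\sigma$, $t\sigma$, and $t'a_*\sigma$.
The points of $X$ and $Y$ carry posterior samples.
Define
\begin{equation}
    q_{t,t'}(d\Lambda)\propto\pi(d\Lambda)\,e^{-t'\int b_\Lambda d\sigma}\prod_X f_\Lambda\prod_Y g_\Lambda\prod_Z b_\Lambda,
    \qquad
    H(t,t')=\E\ln\frac{dq_{t,t'}}{d\pi}(\Lambda_*).
\end{equation}
By Eq.~\ref{eq:score}, $L=I(1)-H(1,0)$.

\begin{lemma}\label{lem:derivative}
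The function $H$ is continuously differentiable on $[0,1]^2$.
With $Q=q_{t,t'}$,
\begin{equation}\label{eq:derivative}
    \partial_tH=\E\,A(\Lambda_*,Q),
    \qquad
    \partial_{t'}H=\E\int\big[\phi(a_*,\av b)-\phi(a_*,b_*)\big]d\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=\ln(dq_{t,t'}/d\pi)(\Lambda_*)$, $P_\Lambda=\prod_{X}a_\Lambda\prod_Z a_\Lambda$, and $\bar P=\int P_\Lambda\,d\pi$.
Summing over the numbers $j,k,l$ of points in $X,Y,Z$ gives
\begin{equation}
    H=\sum_{j,k,l}\frac{t^{j+k}\,t'^{\,l}}{j!\,k!\,l!}\int\pi(d\Lambda_*)\,e^{-t|\sigma|-(t+t')\int a_*d\sigma}\int P_*\,\E_\mathrm{MC}[h]\,d\sigma^{\otimes(j+k+l)} .
\end{equation}
Eq.~\ref{eq:admissible} implies, for some constant $C'$, that $|h|\le C'(1+j+k+l)+|\ln P_*|+|\ln\bar P|$, and that $|\partial_{t'}h|\le C'$ at fixed points.
We also have $P_\Lambda\le u^{j+l}$, $x|\ln x|\le1+x^2$, and $\int P_*|\ln\bar P|\,d\pi=\bar P|\ln\bar P|$.
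Hence the integral of $P_*|h|$ grows at most exponentially in $j+k+l$.
The series and its term-by-term derivatives therefore converge absolutely and uniformly.

Differentiating the Poisson weights of one process and shifting its index gives the expected change in $h$ from adding one point, integrated against the derivative of that process's intensity.
This is the usual perturbation formula~\cite{Last2017}.
Adding a point to $X$, $Y$, or $Z$ changes $h$ by $\ln(f_*/\av f)$, $\ln(g_*/\av g)$, or $\ln(b_*/\av b)$, respectively.
The explicit dependence of $h$ on $t'$ contributes $\int(\av b-b_*)\,d\sigma$.
Together these give Eq.~\ref{eq:derivative}.
\end{proof}

For $b=a$ we have $H(0,t)=I(t)$.
Lemma~\ref{lem:derivative} then reduces to the known relation between information and estimation in Poisson channels~\cite{Guo2008, Atar2012},
\begin{equation}\label{eq:Iprime}
    I'(t)=\E\int\phi\big(a_*,\E[a_*|X]\big)\,d\sigma ,
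\end{equation}
where $X$ is a catalog with intensity $t\,a_*\sigma$.

\begin{lemma}\label{lem:compare}
Let $0<\alpha\le1$, and let $\Delta$ be integrable under $\pi$.
Suppose that for all $\Lambda_*$ and $Q$,
\begin{equation}\label{eq:hypothesis}
    A(\Lambda_*,Q)\ge\alpha\int\phi(a_*,\av b)\,d\sigma-\Delta(\Lambda_*).
\end{equation}
Then $L\le I(1)-I(\alpha)+\E\Delta$.
\end{lemma}

\begin{proof}
Let $B=\alpha\,\E\int\phi(a_*,b_*)\,d\sigma$, which is finite by Eq.~\ref{eq:admissible}.
Lemma~\ref{lem:derivative} and Eq.~\ref{eq:hypothesis} give $\frac{d}{dt}H(t,\alpha(1-t))\ge B-\E\Delta$.
Integrating over $[0,1]$,
\begin{equation}
    H(1,0)\ge H(0,\alpha)+B-\E\Delta .
\end{equation}
Let $\mathsf{P}_y$ be the law of a Poisson process with intensity $\alpha y\sigma$.
Put $\bar{\mathsf{P}}_b=\int\mathsf{P}_{b_\Lambda}d\pi$, and define $\bar{\mathsf{P}}_a$ similarly.
With $Z\sim\mathsf{P}_{a_*}$,
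\begin{equation}
    H(0,\alpha)+B=\E\ln\frac{d\mathsf{P}_{b_*}}{d\bar{\mathsf{P}}_b}(Z)+\E\ln\frac{d\mathsf{P}_{a_*}}{d\mathsf{P}_{b_*}}(Z)
    =I(\alpha)+\KL(\bar{\mathsf{P}}_a\|\bar{\mathsf{P}}_b)\ge I(\alpha).
\end{equation}
The claim follows from $L=I(1)-H(1,0)$.
\end{proof}

\section{Bounds for the Individual Estimators}
\label{sec:upper}

\subsection{Arbitrary Populations (Theorem~\ref{thm:main})}

Here $\beta=1/(1+2u)$, and the factors are $f(\hat a)$ and $g(\tilde a)$ with
\begin{equation}
    f(y)=\Big(\frac{y}{1-\beta y}\Big)^\beta,\qquad g(y)=1-\beta y .
\end{equation}
On $[0,u]$ we have $1-\beta y\ge\beta$, so $|(\ln g)'|\le1$ and $|(\ln g)''|\le1$.
The function $f$ is concave there, because
\begin{equation}
    \frac{f''(y)}{f(y)}=\frac{\beta\,[\beta(1+2y)-1]}{y^2(1-\beta y)^2}\le0 .
\end{equation}
Choose $b=\E_\mathrm{MC}\hat a=a+(u-a)/(m+1)$.

We begin with the denominators in Eq.~\ref{eq:A}.
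Jensen's inequality and $0\le b-a\le u/(m+1)$ give
\begin{equation}\label{eq:denominators}
    \E_\mathrm{MC}\ln\av{f(\hat a)}\le\ln f(\av b),
    \qquad
    \E_\mathrm{MC}\ln\av{g(\tilde a)}\le\ln g(\av a)\le\ln g(\av b)+\frac u{m+1}.
\end{equation}

For the numerators, suppose $a_*>0$, and let $V_j=Kw_*(\theta_j)\in[0,1]$, which has mean $p=Ka_*$.
Convexity gives $\E_\mathrm{MC}[z^{V_j}]\le1-p+pz$ for $0<z\le1$.
Therefore
\begin{equation}
    \E_\mathrm{MC}\frac1{\hat a_*}=K(m+1)\int_0^1\E_\mathrm{MC}\big[z^{\sum_jV_j}\big]dz
    \le K(m+1)\int_0^1(1-p+pz)^m dz\le\frac1{a_*}.
\end{equation}
Now $\ln f(y)=-\beta\ln(1/y-\beta)$ is a convex, decreasing function of $1/y$.
In addition, $\tilde a_*$ has mean $a_*$ and variance at most $ua_*/m'$.
Jensen's inequality for $f$ and Taylor's theorem for $g$ then give
\begin{equation}\label{eq:numerators}
    \E_\mathrm{MC}\ln f(\hat a_*)\ge\ln f(a_*),
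    \qquad
    \E_\mathrm{MC}\ln g(\tilde a_*)\ge\ln g(a_*)-\frac{ua_*}{2m'} .
\end{equation}
Where $a_*=0$, only the second inequality is needed, and it still holds.

Let $S(y)=a_*\ln f(y)+\ln g(y)$.
Eqs.~\ref{eq:denominators} and~\ref{eq:numerators} show that
\begin{equation}
    A\ge\int\big[S(a_*)-S(\av b)\big]d\sigma-\Delta,
    \qquad
    \Delta=\frac{u|\sigma|}{m+1}+\frac{u}{2m'}\int a_*d\sigma .
\end{equation}
Since
\begin{equation}
    S'(y)=\frac{\beta}{1-\beta y}\,\frac{a_*-y}{y},
\end{equation}
Eq.~\ref{eq:weight} gives $S(a_*)-S(\av b)\ge\beta\phi(a_*,\av b)$.
Lemma~\ref{lem:compare} with $\alpha=\beta$ yields Eq.~\ref{eq:main bound}.

With exact evidences, the same argument applies with $b=a$ and $\Delta=0$.
If $w_\Lambda\ge u/\rho$, then $a_*$ and $\av b$ are at least $u/\rho$.
Between them $\beta/(1-\beta y)\ge K/(K+2-\rho^{-1})$, and we may take this value for $\alpha$.
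\qed

\subsection{The Logistic Estimator (Theorem~\ref{thm:sharp}a)}

Take $f=a/(1+a)$, $g=1/(1+a)$, and $Q=q_{t,0}$.
Define $y(D)\in[0,u]$ by $\av f=y/(1+y)$, so that $\av g=1/(1+y)$.
By Eq.~\ref{eq:weight}, the integrand in Eq.~\ref{eq:A} is
\begin{equation}
    a_*\ln\frac{a_*}y-(1+a_*)\ln\frac{1+a_*}{1+y}
    =\int_y^{a_*}\frac1{1+v}\,\frac{a_*-v}{v}\,dv
    \ge\frac K{K+1}\,\phi(a_*,y).
\end{equation}
The function $y$ depends only on $X$ and $Y$, and $Y$ is independent of $(\Lambda_*,X)$.
Writing $\bar a=\E[a_*|X]$, we therefore have
\begin{equation}
    \E\,\phi(a_*,y)=\E\,\phi(a_*,\bar a)+\E\,\phi(\bar a,y)\ge\E\,\phi(a_*,\bar a).
\end{equation}
Lemma~\ref{lem:derivative} and Eq.~\ref{eq:Iprime} give $\partial_tH(t,0)\ge\frac{K}{K+1}I'(t)$.
Integration yields $H(1,0)\ge\frac{K}{K+1}I(1)$, which is the claim.
\qed

\subsection{The Polynomial Estimator (Theorem~\ref{thm:constant})}

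We use two elementary facts here and in the next subsection.
First, if functions $h_0(\Lambda)$ and $h_1(\Lambda)$ take values in a common interval of length $\lambda$, then
\begin{equation}\label{eq:taylor}
    \ln\av{e^{h_1}}\le\ln\av{e^{h_0}}+\frac{\av{(h_1-h_0)e^{h_0}}}{\av{e^{h_0}}}+\frac{e^\lambda}2\Var_Q(h_1-h_0).
\end{equation}
This is Taylor's theorem along the segment from $h_0$ to $h_1$.
The second derivative there is the variance of $h_1-h_0$ under a measure whose density with respect to $Q$ is at most $e^\lambda$.
Second, a variance is half the mean squared difference of two independent draws.
Eq.~\ref{eq:gamma} therefore implies
\begin{equation}\label{eq:gamma variance}
    \int\E_\mathrm{MC}\Var_Q(w)\,d\sigma\le\Gamma\int\Var_Q(a)\,d\sigma .
\end{equation}

Let $\beta=1-\epsilon$, so that $f=e^{\beta\hat F}$ and $g=e^{-\beta u\hat G}$, and take $b=a$.
Put
\begin{equation}
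    r=1-1/\rho,\qquad v=Ka\in[1/\rho,1],\qquad\bar v=\av v,\qquad V=\int\Var_Q(v)\,d\sigma .
\end{equation}
The $x_j\in[0,r]$ are independent with mean $1-v$.
Hence
\begin{equation}
    \E_\mathrm{MC}\hat F=F(v)\equiv-\sum_{\ell=1}^m\frac{(1-v)^\ell}{\ell},
    \qquad
    \E_\mathrm{MC}\hat G=G(v)\equiv v+\frac{(1-v)^{m+1}}{m+1},
\end{equation}
and these satisfy
\begin{equation}\label{eq:omega}
    vF'(v)=G'(v)=\omega(v)\equiv1-(1-v)^m .
\end{equation}
Both $F$ and $\hat F$ lie in $[-\ln\rho,0]$, and $F(v)\ge\ln v$.
Also $\hat G\in[0,1]$, and $G$ is convex.
From $\frac12m^2r^{m-1}\le\sum_{\ell\ge1}\ell r^{\ell-1}=\rho^2$ we obtain
\begin{equation}\label{eq:small}
    mr^{m-1}\le2\rho^2/m\le\epsilon/4,
    \qquad\text{so}\qquad
    v\omega'\le\epsilon/4,\quad1-\epsilon/4\le\omega\le1 .
\end{equation}

\emph{Fluctuations.}
Fix $D$ and two populations $\Lambda$ and $\Lambda'$, and let $\zeta^2=\E_\mathrm{MC}(x_\Lambda-x_{\Lambda'})^2$.
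The products of $\ell$ factors $x_j$ at the two populations differ by at most $r^{\ell-1}\sum_j|x_{j,\Lambda}-x_{j,\Lambda'}|$.
This has root mean square at most $\ell r^{\ell-1}\zeta$.
A $U$-statistic of degree $\ell$ in $m$ independent samples has variance at most $\ell/m$ times that of its kernel~\cite{Hoeffding1948}.
The triangle and Cauchy-Schwarz inequalities therefore give
\begin{equation}
    \Var_\mathrm{MC}(\hat F_\Lambda-\hat F_{\Lambda'})^{1/2}\le\frac\zeta{\sqrt m}\sum_{\ell\ge1}\sqrt\ell\,r^{\ell-1}\le\frac{\rho^{3/2}\zeta}{\sqrt m}.
\end{equation}
Similarly, $\Var_\mathrm{MC}(\hat G_\Lambda-\hat G_{\Lambda'})^{1/2}\le\zeta/\sqrt{m+1}+r^m\zeta\le2\zeta/\sqrt m$, while $|G(v_\Lambda)-G(v_{\Lambda'})|\le|v_\Lambda-v_{\Lambda'}|$.
Average over independent $\Lambda,\Lambda'\sim Q$, and use Eq.~\ref{eq:gamma variance} together with $m\ge16\Gamma$.
This gives
\begin{equation}\label{eq:fluctuations}
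    \int\E_\mathrm{MC}\Var_Q(\hat F-F)\,d\sigma\le\frac{\rho^3\Gamma}mV,
    \qquad
    \int\E_\mathrm{MC}\Var_Q(\hat G)\,d\sigma\le\Big(1+\frac{4\Gamma}m\Big)V\le2V .
\end{equation}

\emph{Events.}
By Eq.~\ref{eq:small}, $v\omega'-\omega+\beta\omega^2\le\epsilon/4-\epsilon\omega\le-\epsilon/2$.
Since $\beta\ge1/2$ and $e^{\beta F}\ge v\ge v^2$,
\begin{equation}
    \big(e^{\beta F}\big)''=\frac{\beta e^{\beta F}}{v^2}\big(v\omega'-\omega+\beta\omega^2\big)\le-\frac\epsilon4 .
\end{equation}
Because $e^{\beta F}\le1$, it follows that $\ln\av{e^{\beta F}}\le\beta F(\bar v)-\frac\epsilon8\Var_Q(v)$.
Now apply Eq.~\ref{eq:taylor} with $h_0=\beta F$, $h_1=\beta\hat F$, and $\lambda=\ln\rho$.
The linear term has zero Monte Carlo mean, so
\begin{equation}\label{eq:events}
    \E_\mathrm{MC}\ln\av f\le\beta F(\bar v)-\frac\epsilon8\Var_Q(v)+\frac\rho2\E_\mathrm{MC}\Var_Q(\hat F-F).
\end{equation}

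\emph{Injections.}
Apply Eq.~\ref{eq:taylor} with $h_0=0$, $h_1=-\beta u\hat G$, and $\lambda=u\le\ln2$.
Convexity of $G$ gives
\begin{equation}\label{eq:injections}
    \E_\mathrm{MC}\ln\av g\le-\beta uG(\bar v)+u^2\,\E_\mathrm{MC}\Var_Q(\hat G).
\end{equation}

\emph{Conclusion.}
Insert Eqs.~\ref{eq:fluctuations}, \ref{eq:events}, and~\ref{eq:injections} into Eq.~\ref{eq:A}, and use $1/\rho\le v_*\le1$:
\begin{equation}
    KA\ge\beta\int\Big(v_*\big[F(v_*)-F(\bar v)\big]-G(v_*)+G(\bar v)\Big)d\sigma
    +\Big(\frac\epsilon{8\rho}-\frac{\rho^4\Gamma}{2m}-\frac2K\Big)V .
\end{equation}
The coefficient of $V$ is nonnegative by the definition of $\epsilon$.
By Eqs.~\ref{eq:omega} and~\ref{eq:weight}, the integrand is
\begin{equation}
    \int_{\bar v}^{v_*}\omega(y)\,\frac{v_*-y}{y}\,dy\ge\Big(1-\frac\epsilon4\Big)\phi(v_*,\bar v)=\Big(1-\frac\epsilon4\Big)K\,\phi(a_*,\av a).
\end{equation}
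Lemma~\ref{lem:compare} applies with $\Delta=0$ and $\alpha=(1-\epsilon)(1-\epsilon/4)\ge1-2\epsilon$.
\qed

\subsection{The Tempered Point Estimate (Theorem~\ref{thm:tempered})}

Take $f=a^\beta$, $g=e^{-\beta w}$, and $b=a$, where the single sample for each injection is its true parameter.
Write $\bar a=\av a$.
Since $u\le1/16$, Eq.~\ref{eq:taylor} gives $\ln\av{e^{-\beta w}}\le-\beta\av w+\Var_Q(w)$.
With Eq.~\ref{eq:gamma variance}, this implies
\begin{equation}\label{eq:tempered A}
    A\ge\int\Big[\beta\phi(a_*,\bar a)-a_*\ln\av{(a/\bar a)^\beta}-\Gamma\,\Var_Q(a)\Big]d\sigma .
\end{equation}
Where $\bar a=0$, the variance vanishes and we read the middle term as zero.

Elsewhere, let $x=a/\bar a$, so that $\av x=1$ and $\max(1,x)\le u/\bar a$.
We have
\begin{equation}
    1+\beta(x-1)-x^\beta=\beta(1-\beta)\int_1^x(x-y)y^{\beta-2}dy\ge\beta(1-\beta)\frac{(x-1)^2}{2\max(1,x)} .
\end{equation}
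For $x\le1$ this uses $y^{\beta-2}\ge1$.
For $x\ge1$ it uses $y^{\beta-2}\ge y^{-2}$ and $x-1-\ln x\ge(x-1)^2/(2x)$.
Since $-\ln z\ge1-z$, $\beta\ge1/2$, and $1-\beta=8\Gamma u$,
\begin{equation}
    -\ln\av{x^\beta}\ge\frac{\beta(1-\beta)}{2u\bar a}\Var_Q(a)\ge\frac{2\Gamma}{\bar a}\Var_Q(a).
\end{equation}

Where $a_*\ge\bar a/2$, the last two terms in Eq.~\ref{eq:tempered A} therefore have a nonnegative sum.
Where $a_*<\bar a/2$, the middle term is still nonnegative, and
\begin{equation}
    \phi(a_*,\bar a)\ge\frac{1-\ln2}2\,\bar a\ge\frac{\bar a}7\ge\frac{\Var_Q(a)}{7u}.
\end{equation}
In every case the integrand is at least $(\beta-7\Gamma u)\,\phi(a_*,\bar a)$.
Lemma~\ref{lem:compare} applies with $\Delta=0$ and $\alpha=1-15\Gamma/K$.
\qed

\section{Lower Bounds}
\label{sec:lower}

\subsection{The Optimal Constant (Theorem~\ref{thm:sharp}b)}

Let $\theta$ and $D$ each take a single value.
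Fix $\eta>0$ and an integer $J\ge1$, and let $\Lambda=\pm\eta$ with equal probability.
For large $n$, set
\begin{equation}
    \mathcal{R}=n^2\Big(1+\frac\Lambda{\sqrt n}\Big),\quad
    M=Kn^2\Big(1+\frac\eta{\sqrt n}\Big),\quad
    s=\frac1n\Big(1+\frac z{\sqrt n}\Big),\quad
    z\in\Big\{\frac{2\eta j}{K+1}:j=1,\dots,J\Big\}.
\end{equation}
Then $w_\Lambda\le u$, and $w_\Lambda/u\to1$ as $n\to\infty$.
The observations $O$ are three independent Poisson counts: events, found injections, and missed injections.
Take $z$ uniform and independent of $\Lambda$, and write $\mathcal{I}$ for mutual information.
No estimator has a larger expected log-probability than the Bayesian posterior given $O$.
By Eq.~\ref{eq:score},
\begin{equation}\label{eq:bayes}
    \max_zL\ge\mathcal{I}(\Lambda;\text{catalog}\,|\,z)-\mathcal{I}(\Lambda;O).
\end{equation}

The missed count has a mean of order $n^2$, which varies with $z$ by $\mathcal{O}(\sqrt n)$.
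Its log-likelihood ratios therefore tend to zero in probability.
Expanding the other two Poisson likelihoods and applying the central limit theorem shows that, under each $(\Lambda,z)$, the log-likelihood ratios converge jointly in distribution to those of
\begin{equation}
    X=\Lambda+z+e_1,\qquad Y=z+e_2/\sqrt K,
\end{equation}
where $e_1$ and $e_2$ are independent standard normals.
The parameter set is finite, so posterior entropies are bounded continuous functions of these ratios.
The mutual informations thus converge as well.
In the same way, for each $z$, $I(1)\to i(1)$, where $i(t)=\mathcal{I}(\Lambda;\Lambda+e_1/\sqrt t)$.

The pair $(X,Y)$ is equivalent to $X-Y$ together with
\begin{equation}
    W=\frac{X+KY}{K+1}=z+\frac\Lambda{K+1}+\frac{e_1+\sqrt K e_2}{K+1}.
\end{equation}
Their Gaussian noises are uncorrelated, so $X-Y$ and $W$ are independent given $\Lambda$.
The first is $\Lambda$ plus noise of variance $1+1/K$.
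The second depends on $\Lambda$ only through $z+\Lambda/(K+1)$.
That quantity reveals $\Lambda$ at its two extreme values, which have total probability $1/J$, and otherwise leaves the two signs equally likely.
Hence
\begin{equation}
    \mathcal{I}(\Lambda;X,Y)\le\mathcal{I}(\Lambda;X-Y)+\mathcal{I}(\Lambda;W)\le i\Big(\frac K{K+1}\Big)+\frac{\ln2}J .
\end{equation}

The limit of the right side of Eq.~\ref{eq:bayes} is therefore at least $i(1)-i(K/(K+1))-(\ln2)/J$.
As $\eta\to0$, $i(t)=\eta^2t/2+o(\eta^2)$, so $[i(1)-i(K/(K+1))]/i(1)\to1/(K+1)$.
Choosing $\eta$ small, then $J$ large, and then $n$ large proves the claim.
\qed

\subsection{Injection Tables (Theorem~\ref{thm:toy}a)}

Write $c=\cos\kappa D$.
Convolution with the noise multiplies $\cos\kappa\theta$ by $\gamma$, so the catalog has intensity
\begin{equation}
    \frac n{4\pi}\Big(1+\frac{\Lambda\gamma c}2\Big)\Big(1+\frac{\tau\gamma c}2\Big)dD .
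\end{equation}
Its total mass is $n/2+25\Lambda\tau/2$.
The exact posterior probability of $\Lambda=+1$ is therefore
\begin{equation}\label{eq:T}
    p_\tau=\frac1{1+e^{25\tau-T}},
    \qquad
    T=\sum_i\ln\frac{1+\gamma c_i/2}{1-\gamma c_i/2}.
\end{equation}

The scenarios $(\Lambda,\tau)=(-1,+1)$ and $(+1,-1)$ give exactly the same law for the catalog.
Under this law, $T$ has mean zero by symmetry and variance $n\gamma^2/4+o(1)=50+o(1)$.
By Chebyshev's inequality, $|T|\le20$ with probability at least $7/8-o(1)$.
On that event $p_{-}-p_{+}\ge1-2e^{-5}$.

An injection at $\theta$ is found with probability $\frac12(1+\frac12\tau\gamma^2\cos\kappa\theta)$.
For every $\theta$, the two probabilities lie in $[1/4,3/4]$ and differ by at most $\gamma^2/2$.
The divergence between the two outcome distributions is thus at most $2\gamma^4$.
By the chain rule, the divergence between the laws of everything the estimator sees in the two scenarios is at most $2M\gamma^4$.
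Their total variation distance is at most $\gamma^2\sqrt M=o(1)$.

Let $q$ be the probability that the estimator assigns to $\Lambda=+1$, and let $L_\tau$ be its loss under $s_\tau$.
Keeping only the contribution from $\Lambda=-\tau$, which has prior probability $1/2$, Pinsker's inequality gives $L_\tau\ge\E_{(-\tau,\tau)}(p_\tau-q)^2$.
We may evaluate both expectations in the same scenario at a cost $o(1)$, so
\begin{equation}
    \max_\tau L_\tau\ge\frac{L_++L_-}2\ge\frac14\E(p_--p_+)^2-o(1)\ge\frac7{32}(1-2e^{-5})^2-o(1).
\end{equation}
The constant on the right exceeds $1/5$.
\qed

\subsection{Single-Event Posterior Samples (Theorem~\ref{thm:toy}b)}

With $s=1/2$, the statistic $T$ in Eq.~\ref{eq:T} has mean $25\Lambda+o(1)$ and variance $50+o(1)$.
By Chebyshev's inequality, its sign differs from $\Lambda$ with probability at most $0.08+o(1)$.
Fano's inequality then gives $\liminf I(1)>0.4$.

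Let $\nu_D$ be the joint law of the $m$ samples for an event with data $D$, and let $\nu$ be the law of $m$ uniform angles.
The reference posterior has density $(1+\mathcal{O}(\gamma))/2\pi$, uniformly in $D$.
The $\chi^2$ divergence of $\nu_D$ from $\nu$ is therefore at most $(1+\mathcal{O}(\gamma^2))^m-1$, which tends to zero because $m\gamma^2\to0$.

The sets of samples form a Poisson process with intensity $\frac n2(\bar\nu+\frac12\Lambda\gamma\mu)$, where
\begin{equation}
    \bar\nu=\int\nu_D\,\frac{dD}{2\pi},
    \qquad
    \mu=\int\cos D\;\nu_D\,\frac{dD}{2\pi}=\int\cos D\,(\nu_D-\nu)\,\frac{dD}{2\pi}.
\end{equation}
The first form of $\mu$ shows that $|d\mu/d\bar\nu|\le1$, and the second that its total variation norm $\|\mu\|$ tends to zero.
The information in the samples is at most their expected divergence from a process with intensity $\frac n2\bar\nu$.
Using $\phi(a,y)\le(a-y)^2/y$,
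\begin{equation}
    \mathcal{I}(\Lambda;\text{samples})\le\frac{n\gamma^2}8\int\Big(\frac{d\mu}{d\bar\nu}\Big)^2d\bar\nu\le25\|\mu\|\to0 .
\end{equation}
As in Eq.~\ref{eq:bayes}, $L\ge I(1)-\mathcal{I}(\Lambda;\text{samples})$, which proves the claim.
\qed

\end{document}
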